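# Exact error rates for the online knowledge gradient policy with correlated beliefs

Claude

*Autonomous unpublished manuscript*

## Abstract

We find the exact asymptotic error of the online knowledge gradient (KG) policy in Gaussian bandit problems as the discount factor $\gamma$ increases to 1. Ryzhov, Powell & Frazier proved, for independent beliefs and without a rate, that the policy settles on the best alternative with probability approaching 1. We allow any nondegenerate multivariate Gaussian prior. Writing $z^2=2\log(\gamma/(1-\gamma))$, we show that the error probability and the expected loss are asymptotic to constant multiples of $z^{-1}$ and $z^{-2}$. We identify both constants, and the limit law of the loss, through a single functional of Brownian motion. When the true values are fixed, we give a closed-form asymptotic formula for the error probability.

## 1 Introduction

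We study an online learning problem with finitely many alternatives, each having an unknown mean reward. In every period we measure one alternative, collect a Gaussian reward, and revise our beliefs, which may be correlated across alternatives. Rewards are discounted by a factor $\gamma$. Under discounting, even an optimal policy can settle on an inferior alternative (Brezzi & Lai (2000)). It is therefore natural to ask how often a policy makes this mistake, and how much the mistake costs.

Our subject is the knowledge gradient (KG) policy. It originated in ranking and selection (Gupta & Miescke (1996), Frazier et al. (2008, 2009)) and was adapted to online problems by Ryzhov et al. (2012). Let $\mu_x$ be the true value of alternative $x$, let $\mu^n_x$ be its estimate at time $n$, and let $B$ be the event that the best alternative is measured infinitely often. The main results of Ryzhov et al. (2012), Theorems 4.1 and 4.2 in their April 2011 manuscript, state that online KG satisfies

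$$\lim_{\gamma\nearrow1}\lim_{n\to\infty}\mathbb E\max_x\mu^n_x=\mathbb E\max_x\mu_x,\qquad \lim_{\gamma\nearrow1}P(B)=1. \tag{1}$$

Their proof follows the online and offline policies until they first disagree. It assumes independent beliefs and gives no rate.

Later work on rates has mostly concerned the offline policy. Ryzhov (2016) found its limiting sampling ratios, and Li & Gao (2022) gave finite-time bounds. For the online policy, Edwards et al. (2017) identified states in which KG decides poorly. We know of no published rate for either limit in (1).

Permanent abandonment of the best alternative has also been studied for greedy rules (Bayati et al. (2020), Banihashem et al. (2023)). The closest work of this kind is by Zhou et al. (2026), who compute asymptotic absorption probabilities for a regularized greedy rule with Bernoulli rewards. Like them, we use boundary crossing and changes of measure. Their rule, however, is an index policy, which can be analyzed through the minima of separate score processes. KG has no such decomposition, even when beliefs are independent.

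We also draw on three older ideas. Brownian limits for bandits with small gaps appear in Fan & Glynn (2021) and Kuang & Wager (2024). The representation of an adaptively sampled difference of two means by one Brownian motion goes back to Robbins & Siegmund (1974). Our limiting problem involves tracking a random path at bounded speed, as in the follower problem of Beneš et al. (1980).

Our contributions, all valid for correlated priors, are these: 1) We replace both limits in (1) by exact asymptotic equivalents, and find the limit law of the loss. The prior enters through a single number, the density of a tie for first place. 2) We obtain the exact leading term of the discounted opportunity cost of KG. 3) For each fixed truth whose best and second-best alternatives are unique, we find the asymptotic error probability in closed form.

Section 2 sets up the model, and Section 3 describes the decisions of KG when $\gamma$ is near 1. Section 4 contains the results under the prior, and Section 5 those for a fixed truth. The proofs are collected in the Appendix.

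## 2 Mathematical model

There are $M\ge2$ alternatives with values $\mu\sim\mathcal N(\mu^0,\Sigma^0)$. We assume that $\Sigma^0$ is positive definite and put $\Lambda=(\Sigma^0)^{-1}$. Given $\mu$, the rewards are independent, and those of $x$ have law $\mathcal N(\mu_x,\sigma_\varepsilon^2)$. A change of units does not affect the policy, so we take $\sigma_\varepsilon=1$. We write $P$ for probability under the prior and $P_\mu$ for probability given the truth $\mu$.

Let $S_x(k)$ be the sum of the first $k$ rewards of $x$. Let $N^n_x$ be the number of measurements of $x$ before time $n$, and put $N^n=\operatorname{diag}(N^n_x)$. The posterior at time $n$ is $\mathcal N(\mu^n,\Sigma^n)$, where

$$\Sigma^n=(\Lambda+N^n)^{-1},\qquad (\Lambda+N^n)\mu^n=\Lambda\mu^0+\big(S_x(N_x^n)\big)_{x}. \tag{2}$$

When the time is understood, we drop the superscript $n$ and write $m$ for $\mu^n$. With $Z$ standard Gaussian and $e_x$ the $x$th unit vector, the KG factor is

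$$\nu_x=\mathbb E\max_y\,(m_y+b^x_yZ)-\max_y m_y,\qquad b^x=\frac{\Sigma e_x}{\sqrt{1+\Sigma_{xx}}}. \tag{3}$$

The infinite-horizon online KG policy measures

$$x^n\in\arg\max_x\,(m_x+H\nu_x),\qquad H=\frac{\gamma}{1-\gamma}. \tag{4}$$

Ties may be broken by any nonanticipating rule. The sigma-algebra $\mathcal F^n$ contains the first $n$ observations and the decisions $x^0,\dots,x^n$. Our rates are expressed through

$$z=\sqrt{2\log H}.$$

Throughout, $z$ is large, and $\sim$ means that the ratio of the two sides tends to 1 as $\gamma\nearrow1$. The positive constants $c,C$ may change from line to line. They depend only on the prior, and on the truth when a truth has been fixed. Vectors carry the maximum norm.

A *leader* $\ell$ is an alternative that maximizes $m_x$. We put

$$d_y=m_\ell-m_y,\qquad d_{\min}=\min_{y\ne\ell}d_y,\qquad w_x=\frac1{1+N_x},\qquad w=\max_xw_x .$$

The sampling errors are $r_x(k)=S_x(k)/k-\mu_x$, with $r_x(0)=0$. Their maximum $r_*=\sup_{x,k}|r_x(k)|$ has all exponential moments, because $P(r_*>t)\le2M\sum_{k\ge1}e^{-kt^2/2}$.

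## 3 The online KG policy for large discount factors

Let $\phi,\Phi$ be the standard Gaussian density and distribution function, and let $f(t)=t\Phi(t)+\phi(t)$. For $d,a\ge0$, define $g(d,a)=\mathbb E(aZ-d)^+$, which equals $af(-d/a)$ when $a>0$. This function decreases in $d$, increases in $a$, and is at least $a\phi(0)-d$. Subtracting the leader's term inside (3) gives

$$\max_{y\neq \ell} g(d_y,|b^x_y-b^x_\ell|)\le\nu_x\le\sum_{y\ne\ell}g(d_y,|b^x_y-b^x_\ell|). \tag{5}$$

We use the standard bounds $c\phi(t)/(1+t^2)\le f(-t)\le\phi(t)$ for $t\ge0$. For fixed $\varepsilon>0$ and large $z$, they imply

$$Hf(-t)\ge z^2\ \ (0\le t\le z-\varepsilon),\qquad Hf(-t)\le1\ \ (t\ge z),\qquad Hf(-t)\le e^{-z}\ \ (t\ge z+1). \tag{6}$$

Thus the bonus for exploration switches off abruptly when a gap reaches $z$ times its one-step standard deviation. Our first result expresses these standard deviations in terms of measurement counts.

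**Proposition 3.1.** *The following hold at all times.*

*(a) Both $\Sigma_{xx}$ and $b^x_x$ equal $w_x+O(w_x^2)$. For $y\ne x$, both $\Sigma_{xy}$ and $b^x_y$ are $O(w_xw_y)$, and the posterior variance of $\mu_x-\mu_y$ lies between $c(w_x+w_y)$ and $C(w_x+w_y)$.*

*(b) $|m_x-\mu_x-r_x(N_x)|\le Cw_x(1+|\mu|+r_*)$.*

*(c) There are constants $c_0,C_0>0$ such that, if $x$ is the alternative measured, then for all $y\ne\ell$,*

$$g\big(d_y,c_0(w_y+w_\ell)\big)-d_y/H\ \le\ \nu_x\ \le\ Mg(d_{\min},C_0w_x). \tag{7}$$

Next, we describe the state in which learning ends.

**Proposition 3.2.** *For every truth, $(\mu^n,\Sigma^n)$ converges almost surely to a limit $(\mu^\infty,\Sigma^\infty)$. If $x$ is measured infinitely often, then $\mu^\infty_x=\mu_x$, $\Sigma^\infty e_x=0$, and*

$$\mu_x-\mu^\infty_y\ge(z-1)\frac{\Sigma^\infty_{yy}}{\sqrt{1+\Sigma^\infty_{yy}}}\qquad\text{for all }y. \tag{8}$$

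In particular, $\mu_x=\max_y\mu_y^\infty$. When the true values are distinct, exactly one alternative $x^\infty$ is therefore measured infinitely often. We define the *loss* $L=\max_x\mu_x-\mu_{x^\infty}$. Then $1-P(B)=P(L>0)$. Also, $\mu^n\to\mu^\infty$ in mean under $P$, so

$$\mathbb E\max_x\mu_x-\lim_{n\to\infty}\mathbb E\max_x\mu_x^n=\mathbb EL .$$

Long before learning ends, every estimate becomes roughly correct. We call a time *$\eta$-settled* if $w\le\eta$ and $|m-\mu|\le\eta$. Let $\mathcal E(R,k,\eta)$ be the event that, for every $x$, we have $|r_x(j)|\le R$ for all $j$ and $|r_x(j)|\le\eta/2$ for all $j\ge k$. Its probability depends on neither $\gamma$ nor the truth, and tends to 1 as $R,k\to\infty$.

**Proposition 3.3.** *Fix $\eta>0$.*

*(a) Fix $R,k\ge1$. For large $z$, on the event $\mathcal E(R,k,\eta)\cap\{|\mu|\le R\}$, every time $n\ge\sqrt z$ is $\eta$-settled.*

*(b) Fix a truth with a unique best alternative $x$. Outside an event of $P_\mu$-probability $O(z^{-2})$, every time at which $x$ is measured with $N_x\ge\sqrt z$ is $\eta$-settled.*

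The last result of this section concerns a contest between two alternatives, labelled 1 and 2. For $i=1,2$, put $a_i=|b^i_1-b^i_2|$. By Proposition 3.1, $a_i=w_i(1+O(w))$.

**Proposition 3.4.** *Fix $\varepsilon\in(0,1)$ and let $\{i,j\}=\{1,2\}$. Suppose that $i$ is measured at a time when $w$ is below a sufficiently small constant and*

$$m_2-m_y\ge(z+1)\,|b^i_y-b^i_2|\qquad\text{for all }y\ge3. \tag{9}$$

*Then, for large $z$:*

*(a) $m_j-m_i\le za_i$;*

*(b) if $a_j\ge(1+\varepsilon)a_i$, then $m_i-m_j\ge(z-\varepsilon)a_j$.*

## 4 Convergence rates of infinite-horizon KG

### 4.1 The limiting problem

We first motivate the limit informally. Errors arise mainly when the two best values differ by an amount of order $1/z$. Suppose that $\mu_1-\mu_2=\delta/z$, and rescale by setting

$$v_i=z^2w_i,\qquad s=v_1+v_2,\qquad p=v_2-v_1,\qquad D=z(m_1-m_2).$$

Measuring either contender reduces $s$. The imbalance $p$ rises by the same amount if 1 is measured, and falls by that amount if 2 is measured. Proposition 3.4 suggests that KG measures the leader when $|D|>\max(v_1,v_2)$, and the less-measured contender otherwise. Equivalently, it moves $p$ at unit speed toward the target

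$$\Theta(D,s)=\operatorname{sgn}(D)\,(2|D|-s)^+ .$$

Meanwhile, $D$ behaves like $\delta$ plus a Brownian motion evaluated at $s$. This description is useful because tracking is monotone in the target.

**Proposition 4.1.** *Let $Q$ be continuous on $[0,\infty)$ and zero for large $s$. There is a unique 1-Lipschitz function $q$, zero for large $s$, with slope $1$ wherever $q>Q$ and slope $-1$ wherever $q<Q$. We call $q$ the follower of $Q$. If $u\ge0$ and $Q\le\tilde Q+u$ on $[s_0,\infty)$, then the followers satisfy $q\le\tilde q+u$ on $[s_0,\infty)$.*

Let $W$ be a standard Brownian motion. For real $\delta$, let $q_\delta$ be the follower of

$$Q_\delta(s)=\Theta(\delta+W(s),s).$$

This target vanishes for large $s$, because $W(s)/s\to0$. The sign of $q_\delta(0)$ will tell us which contender wins.

**Proposition 4.2.** *Almost surely, there is a unique number $\xi$ with $q_\xi(0)=0$, and $q_\delta(0)$ has the sign of $\delta-\xi$. The law of $\xi$ is symmetric, and*

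$$0<P(\xi>\delta)\le\frac1{1+e^{2\delta}}\qquad\text{for all }\delta>0.$$

*Consequently, $0<\mathbb E|\xi|\le\log2$ and $0<\mathbb E\xi^2\le\pi^2/12$.*

The law of $\xi$ involves no parameter of the learning problem.

### 4.2 Main results

We now make the connection with KG rigorous. Let $P^\theta$ denote $P$ conditioned on $\mu_1-\mu_2=\theta$, and let $G=\{\mu_1>\mu_y\text{ for all }y\ge3\}$.

**Proposition 4.3.** *If $\delta>0$ and $P(\xi=\delta)=0$, then as $\gamma\nearrow1$,*

$$P^{\delta/z}(G,\ x^\infty=2)\to P^0(G)\,P(\xi>\delta),\qquad P^{\delta/z}(G,\ x^\infty\ne2,\ N_2^\infty>z^3)\to0 .$$

Losses much larger than $1/z$ are controlled by reflecting the posterior distribution.

**Proposition 4.4.** *Let $T\le\infty$ be a stopping time and $\kappa>0$. Let $A\in\mathcal F^T$ be an event on which the gaps at time $T$ satisfy $d_y\ge\kappa z\operatorname{Var}(\mu_y-\mu_\ell\mid\mathcal F^T)$ for all $y\ne\ell$. Then, for $t\ge0$,*

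$$P\Big(A,\ z\big(\max_x\mu_x-\mu_\ell\big)>t\Big)\le\frac{C}{\kappa z}e^{-2\kappa t}.$$

Let $\pi_{xy}$ be the prior density of $\mu_x-\mu_y$. Summing over ordered pairs, define

$$\rho=\sum_{x\ne y}\pi_{xy}(0)\,P\big(\mu_x>\mu_{x'}\text{ for all }x'\notin\{x,y\}\ \big|\ \mu_x=\mu_y\big). \tag{10}$$

This positive number is the density at zero of the gap between the two largest true values. Our first main result sharpens both parts of (1).

**Theorem 4.1.** *For every nondegenerate Gaussian prior and every $t\ge0$,*

$$\lim_{\gamma\nearrow1}z\,P(zL>t)=\rho\,\mathbb E(\xi-t)^+ . \tag{11}$$

*Moreover,*

$$1-P(B)\sim\frac{\rho\,\mathbb E|\xi|}{2z},\qquad \mathbb E\max_x\mu_x-\lim_{n\to\infty}\mathbb E\max_x\mu^n_x\sim\frac{\rho\,\mathbb E\xi^2}{4z^2}. \tag{12}$$

The loss $L$ ignores what is spent on exploration. The next theorem shows that this expense is of lower order.

**Theorem 4.2.** *For every nondegenerate Gaussian prior, the opportunity cost of KG satisfies*

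$$\mathbb E\sum_{n=0}^\infty\gamma^n\Big(\max_x\mu_x-\mu_{x^n}\Big)\sim\frac{\rho\,\mathbb E\xi^2}{8(1-\gamma)\log\frac1{1-\gamma}} .$$

**Remark 4.1.** For general $\sigma_\varepsilon$, the first expression in (12) is multiplied by $\sigma_\varepsilon$. The second, and the one in Theorem 4.2, are multiplied by $\sigma_\varepsilon^2$. The opportunity cost is thus within one logarithmic factor of being linear in the effective horizon $1/(1-\gamma)$. For comparison, under regularity conditions on the prior, Lai (1987) obtains Bayes regret of order $\log^2N$ over a horizon $N$.

## 5 Problems with a fixed truth

The rates above are driven by near ties. We now fix a truth with

$$\mu_1>\mu_2\ge\mu_3\ge\dots\ge\mu_M,\qquad \Delta=\mu_1-\mu_2 ,$$

while the policy continues to use its Gaussian prior. Let $K=N_1^\infty$, so that $B$ fails exactly when $K<\infty$. Let $\mathcal G_k$ be generated by the first $k$ rewards of alternative 1, all rewards of the other alternatives, and any tie-breaking variables. Then $K$ is a stopping time for $(\mathcal G_k)$, and on $\{K\le k\}$ the whole trajectory is determined by $\mathcal G_k$. For $y\ge2$, put $A_y=\{K<\infty,\ N_y^\infty=\infty\}$.

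**Proposition 5.1.** *Let $y\ge2$, and obtain $\tilde\mu$ from $\mu$ by replacing $\mu_1$ with $2\mu_y-\mu_1$. For every $A\in\mathcal G_K$ contained in $A_y$,*

$$P_\mu(A)\le Ce^{-2(\mu_1-\mu_y)z}\,P_{\tilde\mu}(A)^{1/2}.$$

*In particular, $1-P_\mu(B)=O(e^{-2\Delta z})$.*

An error requires two things to happen. First, the rewards of alternative 1 must be unusually low. To quantify this, we use the Cramér–Lundberg theorem (Siegmund (1985), Chapter VIII). For a random walk $X_k$ with $\mathcal N(-\Delta,1)$ steps started at 0, it states that

$$\lim_{a\to\infty}e^{2\Delta a}P\Big(\sup_kX_k\ge a\Big)=\chi(\Delta):=\frac1{2\Delta^2}\exp\Big(-2\sum_{k\ge1}\frac{\Phi(-\Delta\sqrt k)}k\Big). \tag{13}$$

Second, the estimate of alternative 2 must never afterwards fall appreciably below its true value, since KG would then return to alternative 1. The next result quantifies this requirement.

**Proposition 5.2.** *Let $U_j$ be a random walk with $\mathcal N(0,1)$ steps started at 0. Fix $u\in\mathbb R$ and $\lambda>0$, and let $J=J(z)$ be integers with $J/z\to j_0\in(0,\infty)$. Then $Y=\sup_{j\ge J}(U_j+u)/j$ satisfies*

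$$\mathbb Ee^{-\lambda zY}\sim\frac1\lambda\sqrt{\frac{2j_0}{\pi z}},\qquad \mathbb E\big[e^{-\lambda zY}\mid U_1,\dots,U_J\big]=O\Big(\frac{1+|U_J|}{z}\Big).$$

Let $\Delta_*=\min(\mu_1-\mu_2,\ \mu_2-\mu_3)$, with $\Delta_*=\Delta$ if $M=2$. Also let

$$h=e_1^T\Lambda(\mu'-\mu^0),\qquad\text{where }\mu'=(\mu_2,\mu_2,\mu_3,\dots,\mu_M).$$

**Theorem 5.1.** *For every nondegenerate Gaussian prior and every truth with $\Delta_*>0$,*

$$1-P_\mu(B)\sim\frac{\chi(\Delta)\,e^{\Delta^2+2\Delta h}}{\sqrt{2\pi\Delta_*z}}\;e^{-2\Delta z}. \tag{14}$$

The prior, including its correlations, affects (14) only through $h$. The gap $\mu_2-\mu_3$ appears because a close third alternative makes KG measure alternative 2 for longer before committing. A similar dependence on the leader's smallest gap is present in the offline sampling ratios of Ryzhov (2016).

## 6 Conclusion

The convergence guarantees of online KG extend to all nondegenerate correlated Gaussian priors, and we have found their exact rates. Under the prior, the error probability decays only as $(\log\frac1{1-\gamma})^{-1/2}$. To leading order, the entire opportunity cost comes from committing to the wrong alternative.

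Some questions remain. We have characterized and bounded the moments of $\xi$, but have not evaluated them in closed form. Singular priors are not covered. When the second-best value is tied, we have only the upper bound of Proposition 5.1.

## 7 Appendix: Proofs

### 7.1 Proof of Proposition 3.1

Let $\Omega=\operatorname{diag}(w_x)=(I+N)^{-1}$ and $\Gamma=\Lambda-I$. Since $c(I+N)\preceq\Lambda+N\preceq C(I+N)$, we have $c\Omega\preceq\Sigma\preceq C\Omega$. This gives the variance bounds. Applying the resolvent identity twice to $\Sigma=(\Omega^{-1}+\Gamma)^{-1}$ yields

$$\Sigma=\Omega+\Omega(\Gamma\Sigma\Gamma-\Gamma)\Omega .$$

The matrix in parentheses is bounded, which proves the rest of (a).

Put $\bar\mu_x=\mu_x+r_x(N_x)$. Equation (2) can be rewritten as

$$m-\bar\mu=\Sigma\Lambda(\mu^0-\bar\mu). \tag{15}$$

Row $x$ of $\Sigma$ is $O(w_x)$, so (b) follows.

The upper bound in (7) follows from (5) and (a). For the lower bound, the posterior variance of $\mu_y-\mu_\ell$ equals

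$$\sqrt{1+\Sigma_{yy}}\,(b^y_y-b^y_\ell)+\sqrt{1+\Sigma_{\ell\ell}}\,(b^\ell_\ell-b^\ell_y)$$

and is at least $c(w_y+w_\ell)$. By (5), some $x'\in\{y,\ell\}$ therefore has $\nu_{x'}\ge g(d_y,c_0(w_y+w_\ell))$. Because $x$ is measured, $H(\nu_{x'}-\nu_x)\le m_x-m_{x'}\le d_y$. □

### 7.2 Proof of Proposition 3.2

The matrices $\Sigma^n$ decrease, and $\bar\mu$ converges by the strong law. Hence $\mu^n$ converges by (15). If $x$ is measured infinitely often, then $w_x\to0$, which gives $\mu^\infty_x=\mu_x$, $\Sigma^\infty e_x=0$ and $\nu_x\to0$.

The KG factors are continuous in $(m,\Sigma)$. Taking limits in (4) along the times when $x$ is measured gives $\mu_y^\infty+H\nu_y^\infty\le\mu_x$. Thus $x$ is a leader in the limit.

Put $d=\mu_x-\mu_y^\infty$ and $a=\Sigma^\infty_{yy}/\sqrt{1+\Sigma^\infty_{yy}}$. If $a=0$, (8) is now clear. Otherwise, (5) gives $Hf(-d/a)\le d/a$, and (6) forces $d/a>z-1$. □

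### 7.3 Proof of Proposition 3.3

On $\mathcal E(R,k,\eta)\cap\{|\mu|\le R\}$, all gaps are at most $CR$ by Proposition 3.1(b). Suppose that $x$ is measured, and apply (7) to some $y\ne\ell$ with $w_y+w_\ell\ge w$. Since $f(-t)\ge ce^{-t^2}$,

$$cw\,e^{-CR^2/w^2}\le Cw_x\,\phi\Big(\frac{d_{\min}}{C_0w_x}\Big)+\frac{CR}H . \tag{16}$$

(a) Before time $\lceil\sqrt z\rceil$, some alternative is measured with $w_x\le M/\sqrt z$. At that time, the right side of (16) is bounded by a deterministic quantity tending to zero. The left side is positive and increasing in $w$, so $w$ has such a bound too. Since $w$ never increases, Proposition 3.1(b) completes the proof.

(b) We may assume that $\mu_x$ exceeds all other values by more than $4\eta$. Take $R=z^{1/10}$ and $k=R^2-1$. By Gaussian tail bounds, $\mathcal E(R,k,\eta)$ fails with probability $O(z^{-2})$. When it holds, every $y$ with $w_y\le R^{-2}$ satisfies $|m_y-\mu_y|\le\eta/2+C/R\le\eta$. It thus suffices to show that $w\le R^{-2}$ whenever $x$ is measured with $w_x\le R^{-5}$.

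Suppose not. The left side of (16) is then at least $cR^{-2}e^{-CR^6}$, whereas $H=e^{R^{20}/2}$. It follows that

$$d_{\min}\le CR^3w_x\le CR^{-2}.$$

Let $y\ne\ell$ attain $d_{\min}$. If $w_y+w_\ell>R^{-2}$, then (7) gives $cR^{-2}\le CR^{-5}+CR/H$, which is false for large $z$. So $y$, $\ell$ and $x$ are all estimated to within $\eta$. This forces $\ell=x$ and $d_{\min}\ge2\eta$, a contradiction. □

### 7.4 Proof of Proposition 3.4

Let $d=|m_1-m_2|$. By (9), one of 1 and 2 is a leader. Hence

$$\nu_j\ge g(d,a_j),\qquad \nu_i\le g(d,a_i)+\sum_{y\ge3}g(m_2-m_y,|b^i_y-b^i_2|).$$

The second inequality uses $\max_yu_y\le\max(u_1,u_2)+\sum_{y\ge3}(u_y-u_2)^+$. For small $w$ we have $|b^i_y-b^i_2|\le Ca_i$, so by (6) and (9) the sum is at most $a_i/H$. Since $i$ is measured,

$$m_j-m_i+Hg(d,a_j)\le Hg(d,a_i)+a_i. \tag{17}$$

If $m_j-m_i>za_i$, the right side is at most $2a_i$ by (6), which is impossible. This proves (a).

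Under the assumption of (b),

$$g(d,a_j)-g(d,a_i)\ge(a_j-a_i)f(-d/a_j)\ge\tfrac\varepsilon2a_jf(-d/a_j).$$

Then (17) gives $\frac\varepsilon2Hf(-d/a_j)\le1+(m_i-m_j)/a_j$. By (6), this requires $d/a_j>z-\varepsilon$. It also requires $m_i-m_j\ge-a_j$, and so $m_i-m_j=d$. □

### 7.5 Proof of Proposition 4.1

Suppose that $Q$ vanishes on $[s_*,\infty)$. For $\varepsilon>0$, set $q^\varepsilon=0$ there, and solve backward the Lipschitz differential equation

$$(q^\varepsilon)'=\max\{-1,\min\{1,(q^\varepsilon-Q)/\varepsilon\}\}.$$

By the Arzelà–Ascoli theorem, a subsequence converges uniformly as $\varepsilon\to0$ to a 1-Lipschitz function $q$. On a compact interval where $q>Q$, the approximations eventually have slope 1, and hence so does $q$. The case $q<Q$ is symmetric. Thus a follower exists.

For the comparison, suppose that $q-\tilde q>u$ at some $s_1\ge s_0$. Both functions eventually vanish, so there is a first $s_2>s_1$ with $q(s_2)-\tilde q(s_2)=u$. At each point of $[s_1,s_2)$, either $q>Q$ or $\tilde q<\tilde Q$. In both cases $q-\tilde q$ is locally nondecreasing, which contradicts the choice of $s_2$. Uniqueness follows by taking $u=0$. □

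### 7.6 Proof of Proposition 4.2

By Proposition 4.1, $q_\delta$ is nondecreasing and 2-Lipschitz in $\delta$. Replacing $(\delta,W)$ with $(-\delta,-W)$ changes its sign.

The function $s+q_\delta(s)$ is nondecreasing and unbounded. If $q_\delta(0)\le0$, it has a largest zero $\zeta_\delta$. It is not constant to the right of this point, so

$$Q_\delta(\zeta_\delta)\le q_\delta(\zeta_\delta)=-\zeta_\delta. \tag{18}$$

When $\zeta_\delta>0$, this means that $\delta+W(\zeta_\delta)\le-\zeta_\delta$. When $\delta>0$, we must have $\zeta_\delta>0$, because $Q_\delta(0)=2\delta$. Therefore $q_\delta(0)>0$ for all $\delta>\sup_s(-W(s)-s)$. By symmetry, $q_\delta(0)<0$ for sufficiently negative $\delta$. The zeros of $\delta\mapsto q_\delta(0)$ thus form a nonempty compact interval.

If this interval is not a point, we may assume by symmetry that it contains $0<\delta<\delta'$. Put $\zeta=\zeta_{\delta'}$, so that $0<\zeta\le\zeta_\delta$. On $[0,\zeta_\delta]$ we have $q_\delta(s)=-s$, and hence $Q_\delta\ge q_\delta$. Together with (18), this gives

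$$-\zeta\le Q_\delta(\zeta)\le Q_{\delta'}(\zeta)\le-\zeta .$$

This is impossible, because $\Theta(\cdot,\zeta)$ is strictly increasing where it is negative. So $\xi$ is well defined, and its law is symmetric.

For the upper bound, $t(\delta+W(1/t))$ is a Brownian motion with drift $\delta$. By Proposition 4.1, $\tau=\inf\{t>0:q_\delta(1/t)=-1/t\}$ is a stopping time of this process, defined by a rule that does not involve the drift. We have

$$\{\xi>\delta\}\subseteq\{\tau<\infty\}\subseteq\{\xi\ge\delta\},$$

and by (18) the process is at most $-1$ at time $\tau$. For $\delta>0$, the likelihood ratio of drift $\delta$ to drift $-\delta$ at time $\tau$ is therefore at most $e^{-2\delta}$. Thus

$$P(\xi>\delta)\le e^{-2\delta}P(\xi\ge-\delta)=e^{-2\delta}\big(1-P(\xi>\delta)\big).$$

This is the stated bound, and integrating it bounds the moments.

Finally, with positive probability, $\delta+W(s)\le-4$ on $[1,4]$ and $\delta+W(s)\le s/2$ on $[4,\infty)$. Then $q_\delta(4)\le0$ by comparison with the zero target, and $Q_\delta\le-4$ on $[1,4]$. If $q_\delta(1)>-3$, the follower would have slope 1 throughout $[1,4]$, giving $q_\delta(4)>0$. Hence $q_\delta(1)\le-3$, so $q_\delta(0)<0$ and $\xi>\delta$. □

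### 7.7 Proof of Proposition 4.3

We work under $P^{\delta/z}$ and write $v_i^n,s_n,p_n,D_n$ for the rescaled variables of Section 4.1 at time $n$. Put $n_0=\lceil\sqrt z\rceil$.

*Step 1: the other alternatives.* The law of $\mu$ converges to its law under $P^0$. By Proposition 3.3(a),

$$\sup_{n\ge n_0}\big(w^n+|\mu^n-\mu|\big)\to0\quad\text{in probability}. \tag{19}$$

Under $P^0$, almost surely $\mu_1\ne\mu_y$ for all $y\ge3$. Hence $G$ differs by an event of probability $o(1)$ from

$$G'=\{\mu_1^{n_0}>\mu^{n_0}_y\text{ for all }y\ge3\}\in\mathcal F^{n_0},$$

and both events have probability tending to $P^0(G)$. On $G$, the margin $\inf_{n\ge n_0}\min_{y\ge3}(\mu_2^n-\mu^n_y)$ is positive and bounded away from zero in probability. In particular, $x^\infty\in\{1,2\}$ on $G$, outside an event of probability $o(1)$.

*Step 2: Brownian embedding.* Let $\tau_n^{-1}=(e_1-e_2)^T\Sigma^n(e_1-e_2)$. Given $\mathcal F^n$ and $\mu_1-\mu_2=\theta$, the next reward is Gaussian, with mean affine in $\theta$ and variance free of $\theta$. It is thus equivalent to an observation of $\theta$ with the $\mathcal F^n$-measurable precision $\tau_{n+1}-\tau_n$. By the Gaussian updating formula, under $P^\theta$ the increment of $\tau_n(\mu_1^n-\mu_2^n)$ has conditional law

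$$\mathcal N\big(\theta(\tau_{n+1}-\tau_n),\ \tau_{n+1}-\tau_n\big).$$

Put $t_n=\tau_n/z^2$. We interpolate with independent Brownian bridges, and append an independent Brownian motion if $t_n$ stays bounded. This produces a standard Brownian motion $\beta$, independent of $\mathcal F^{n_0}$, such that

$$t_n(D_n-\delta)=t_{n_0}(D_{n_0}-\delta)+\beta(t_n-t_{n_0}),\qquad n\ge n_0 .$$

Here $t_{n_0}=O(z^{-3/2})$, and by (19) the first term on the right tends to zero in probability. By (19) and Proposition 3.1(a), so does $\sup_{n\ge n_0}|t_ns_n-1|$.

Let $W(s)=s\beta(1/s)$, which is again a standard Brownian motion. The function $\psi(t)=\beta(t)/(1+t)$ extends continuously to the compact interval $[0,\infty]$, and $W(s)/(1+s)=\psi(1/s)$. Dividing the last display by $t_n(1+s_n)$, we obtain

$$\sup_{n\ge n_0}\frac{|D_n-\delta-W(s_n)|}{1+s_n}\to0\quad\text{in probability}. \tag{20}$$

We define $Q_\delta$, $q_\delta$ and $\xi$ from this $W$, whose law does not depend on $z$.

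*Step 3: the decision rule.* Fix $\alpha>0$. Choose $\eta\in(0,1)$ and $s_*\ge2$ such that, with probability at least $1-\alpha$,

$$|q_\delta(0)|\ge3\eta,\qquad |\delta+W(s)|\le s/4\quad\text{for all }s\ge s_*-1 .$$

Put $\varepsilon=\eta/(4s_*)$. The assertions in Steps 3 and 4 hold on the intersection of this event with $G$, outside an event of probability $o(1)$.

We claim that, whenever 2 is measured with $N_2^n\ge z^{3/2}$,

$$p_n\ge\Theta(D_n,s_n)-\varepsilon s_n. \tag{21}$$

At such times, the right side of (9) is $O(z^{-1/2})$. By Step 1, Proposition 3.4 applies with $i=2$ and with $\varepsilon/2$ in place of $\varepsilon$. Also, $a_1/w_1$ and $a_2/w_2$ tend to 1 uniformly. Suppose that (21) fails.

If $D_n>s_n/2$, then $\Theta=2D_n-s_n$, so $D_n>(1+\varepsilon/2)v_2^n$. This says that $m_1-m_2>(1+\varepsilon/2)zw_2$, contradicting Proposition 3.4(a).

If $D_n\le s_n/2$, then $\Theta\le\min(0,2D_n+s_n)$, so $v_1^n>(1+\varepsilon)v_2^n$ and $-D_n<(1-\varepsilon/2)v_1^n$. The latter says that $m_2-m_1<(1-\varepsilon/2)zw_1$, contradicting Proposition 3.4(b).

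*Step 4: comparison with the follower.* Suppose that $q_\delta(0)\ge3\eta$. We show that $v_2^n\ge\eta/2$ whenever 2 is measured with $N_2^n\ge z^{3/2}$.

If $s_n>s_*$ at such a time, (20) gives $|D_n|\le s_n/2$, so (21) reads $p_n\ge-\varepsilon s_n$. This implies both $v_2^n\ge(1-\varepsilon)s_n/2\ge\eta/2$ and $v_2^n\ge(1-2\varepsilon)v_1^n$.

Let $n_1$ be the first time with $s_n\le s_*$, if there is one. Both contenders have then been measured at least $z^2/s_*-1$ times. Hence the most recent measurement of each contender, and every later measurement, changes $s$ by $O(z^{-2})$. Apply $v_2^n\ge(1-2\varepsilon)v_1^n$ at the last measurement of 2 before $n_1$. Since $v_1^n$ is nonincreasing, we get

$$p_{n_1}\ge-2\varepsilon s_*-o(1)\ge-\eta .$$

Both $Q_\delta$ and $q_\delta$ vanish on $[s_*-1,\infty)$. Therefore $u_n=p_n-q_\delta(s_n)$ satisfies $u_{n_1}\ge-\eta$.

Now let $n\ge n_1$. Measuring an alternative $y\ge3$ leaves $u_n$ unchanged. Measuring 1 cannot decrease it, because $q_\delta$ is 1-Lipschitz. Measuring 2 decreases it by at most $O(z^{-2})$. Moreover, if 2 is measured while $u_n<-\eta$, then (20) and (21) give

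$$q_\delta(s_n)>p_n+\eta\ge Q_\delta(s_n)+\eta/2 .$$

By uniform continuity, $q_\delta>Q_\delta$ on all of $[s_{n+1},s_n]$. The follower has slope 1 there, so $u_{n+1}=u_n$.

It follows that $u_n\ge-2\eta$ for all $n\ge n_1$. Consequently,

$$2v_2^n=p_n+s_n\ge q_\delta(s_n)+s_n-2\eta\ge q_\delta(0)-2\eta\ge\eta,$$

as claimed. Thus $\xi<\delta$ implies $N_2^\infty\le2z^2/\eta\le z^3$. Exchanging the roles of the contenders, $\xi>\delta$ implies $N_1^\infty\le z^3$, and hence $x^\infty=2$.

Since $\alpha$ is arbitrary, the second limit in the proposition follows. We also obtain $P^{\delta/z}(G,\,x^\infty=2)=P^{\delta/z}(G',\,\xi>\delta)+o(1)$. The first limit follows because $\xi$ is independent of $G'$. □

### 7.8 Proof of Proposition 4.4

Given $\mathcal F^T$, the law of $\mu$ is $\mathcal N(\mu^T,\Sigma^T)$. On $\{T=\infty\}$, this follows from martingale convergence. Fix $x\ne y$. On $A\cap\{\ell=x\}$, the difference $\mu_y-\mu_x$ is conditionally Gaussian with mean $-d_y$ and some variance $V$. If $V=0$, it cannot be positive. Otherwise, the ratio of its densities at $u>0$ and at $-u$ is $e^{-2ud_y/V}\le e^{-2\kappa zu}$. Therefore

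$$P(A,\ \ell=x,\ \mu_y-\mu_x>t/z)\le\mathbb E\big[e^{-2\kappa z(\mu_x-\mu_y)};\ \mu_x-\mu_y>t/z\big]=\int_{t/z}^\infty e^{-2\kappa zu}\pi_{xy}(u)\,du .$$

The densities $\pi_{xy}$ are bounded, and we sum over pairs. □

### 7.9 Proof of Theorem 4.1

For $t'>t\ge0$,

$$zP(t<zL\le t')=\sum_{x\ne y}\int_t^{t'}\pi_{xy}(\delta/z)\,P\big(x\text{ is best},\ x^\infty=y\ \big|\ \mu_x-\mu_y=\delta/z\big)\,d\delta. \tag{22}$$

Proposition 4.3 applies to each pair, for all but countably many $\delta$. By bounded convergence, (22) tends to $\rho\int_t^{t'}P(\xi>\delta)\,d\delta$.

By Proposition 3.2, we can apply Proposition 4.4 with $T=\infty$, with $A$ of probability one, and with $\kappa$ depending only on the prior. Thus $zP(zL>t)\le Ce^{-ct}$ for all $t\ge0$. Letting $t'\to\infty$ proves (11).

The first part of (12) is the case $t=0$, since $\mathbb E\xi^+=\mathbb E|\xi|/2$. For the second, dominated convergence gives

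$$z^2\,\mathbb EL=\int_0^\infty zP(zL>t)\,dt\to\rho\int_0^\infty\mathbb E(\xi-t)^+dt=\frac{\rho\,\mathbb E\xi^2}4 .\qquad\square$$

### 7.10 Proof of Theorem 4.2

Let $T$ be the first time at which the measured alternative has a count of at least $z^{11}$. Then $T\le n_*:=M\lceil z^{11}\rceil$. Write $x=x^T$, and evaluate $\ell$, $d_y$, $w_y$ and $\nu_x$ at time $T$. Put $L'=\max_y\mu_y-\mu_\ell$ and

$$u=\mathbb E\max_y\mu_y^\infty-\mathbb E\max_y\mu^T_y=\mathbb E(\mu_{x^\infty}-\mu_\ell)\le\mathbb E[L';\ \ell\ne x^\infty].$$

We first show that $u=o(z^{-2})$. Let $A=\{d_{\min}\ge(z+1)C_0w_x\}$.

Off $A$, we have $d_{\min}=O(z^{-10})$ and $\nu_x=O(z^{-11})$. If $y$ attains $d_{\min}$, then (7) and $g(d,a)\ge a\phi(0)-d$ give $w_y+w_\ell=O(z^{-10})$. With conditional probability at least $1/2$, we then have $|\mu_y-\mu_\ell|\le Cz^{-5}$. The prior probability that some pair is this close is $O(z^{-5})$. Hence $P(A^c)=O(z^{-5})$, and the Cauchy–Schwarz inequality gives $\mathbb E[L';A^c]=O(z^{-5/2})$.

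On $A$, (6) and (7) give $H\nu_x<d_{\min}$, so $x=\ell$. They also give $Hg(d_y,c_0(w_y+w_\ell))\le2d_y$, and hence $d_y\ge c_0(z-1)(w_y+w_\ell)$, for every $y\ne\ell$. Proposition 4.4 therefore yields

$$\mathbb E[L';\ A,\ zL'>t]\le Cz^{-2}(1+t)e^{-ct}.$$

On $A$, the leader has also been measured more than $z^3$ times. Conditioning as in (22) and using the second limit in Proposition 4.3, we find for fixed $t$ that

$$\mathbb E[L';\ A,\ zL'\le t,\ \ell\ne x^\infty]\le\frac tz\,P(A,\ 0<zL'\le t,\ \ell\ne x^\infty)=o(z^{-2}).$$

Letting $t\to\infty$ proves that $u=o(z^{-2})$.

Now let $V_n=\mathbb E\max_y\mu_y^n$, so that $V_{n+1}-V_n=\mathbb E\nu^n_{x^n}$. By (4), $0\le\max_y\mu^n_y-\mu^n_{x^n}\le H\nu^n_{x^n}$. Taking expectations,

$$0\le V_\infty-\mathbb E\mu_{x^n}\le(V_\infty-V_n)+H(V_{n+1}-V_n).$$

For $n\ge n_*$, optional sampling of the submartingale $\max_y\mu^n_y$ gives $V_\infty-V_n\le u$. For earlier times we use $V_\infty-\mathbb E\mu_{x^n}\le2\mathbb E|\mu|$. Therefore

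$$0\le(1-\gamma)\sum_n\gamma^n\big(V_\infty-\mathbb E\mu_{x^n}\big)\le C(1-\gamma)n_*+2u=o(z^{-2}).$$

Since $\mathbb E\max_y\mu_y-V_\infty=\mathbb EL$, the opportunity cost is $(\mathbb EL+o(z^{-2}))/(1-\gamma)$. Theorem 4.1 completes the proof. □

### 7.11 Proof of Proposition 5.1

On $\mathcal G_k$, the density of $P_\mu$ with respect to $P_{\tilde\mu}$ is

$$\exp\{-2(\mu_1-\mu_y)(k\mu_y-S_1(k))\}.$$

We work under $P_{\tilde\mu}$ on the event $A_y$, and put $d=\mu_y-\mu_1^\infty$. By (2), $\Sigma_{11}^\infty\ge1/(K+\Lambda_{11})$. Hence (8) gives $(K+\Lambda_{11}+\frac12)d\ge z-1$.

By Proposition 3.1(b), both $d$ and $|K\mu_1^\infty-S_1(K)|$ are at most $C(1+r_*)$. It follows that

$$K\mu_y-S_1(K)\ge z-C(1+r_*).$$

Changing measure at the stopping time $K$,

$$P_\mu(A)\le e^{-2(\mu_1-\mu_y)z}\,\mathbb E_{\tilde\mu}\big[e^{C(1+r_*)};A\big].$$

The Cauchy–Schwarz inequality gives the first claim. The second holds because the events $A_y$ cover the complement of $B$. □

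### 7.12 Proof of Proposition 5.2

For $\theta>0$, let $\Psi_\theta=\sup_{i\ge0}(U_i-\theta i)$. Reversing the drift shows that, for $x\ge0$,

$$P(\Psi_\theta>x)=\mathbb Ee^{-2\theta(x+\omega)},$$

where $\omega$ is the overshoot above $x$ of a walk with $\mathcal N(\theta,1)$ steps. We condition on the position just before crossing. The Gaussian mean residual life is decreasing, so $\mathbb E\omega\le\mathbb E(Z+\theta\mid Z+\theta>0)\le1+\theta$. Hence, for all real $x$,

$$2\theta x^+-2\theta^2x^2\le P(\Psi_\theta\le x)\le2\theta(x^++1+\theta).$$

Given $U_1,\dots,U_J$, the probability that $zY\le y$ equals $P(\Psi_\theta\le x)$ with $\theta=y/z$ and $x=\theta J-U_J-u$. Here $x^+=(-U_J)^++O(1+y)$. Since $Y\ge0$, integration against $\lambda e^{-\lambda y}dy$ gives

$$-O\Big(\frac1z+\frac{U_J^2}{z^2}\Big)\le\mathbb E\big[e^{-\lambda zY}\mid U_1,\dots,U_J\big]-\frac{2(-U_J)^+}{\lambda z}\le O\Big(\frac1z\Big).$$

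Both claims follow, because $\mathbb E(-U_J)^+=\sqrt{J/(2\pi)}$ and $\mathbb EU_J^2=J$. □

### 7.13 Proof of Theorem 5.1

Put $X_k=k\mu_2-S_1(k)$, $U_j=j\mu_2-S_2(j)$ and $z'=z-h-\Delta/2$. Under $P_\mu$, $X$ and $U$ are independent Gaussian random walks with drifts $-\Delta$ and 0. We analyze the policy under the reflected truth

$$\tilde\mu=(\mu_2-\Delta,\mu_2,\mu_3,\dots,\mu_M),$$

whose unique best alternative is 2. Settled times and the events $\mathcal E$ refer to $\tilde\mu$. Fix $\varepsilon\in(0,1/4)$, and then take $\eta>0$ sufficiently small. Constants implied by $O(\eta)$ depend on neither $\varepsilon$ nor $\eta$.

*Step 1: an expansion at settled times.* At an $\eta$-settled time, write $k=N_1$, $j=N_2$ and $d=m_2-m_1$. The leader is 2, and we have $d=\Delta+O(\eta)$ and $d_{\min}=\Delta_*+O(\eta)$. By Proposition 3.1(a),

$$1/a_1=k(1+O(\eta)),\qquad 1/|b^2_y-b^2_2|=j(1+O(\eta))\quad\text{for }y\ne2 .$$

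We need a finer estimate of $a_1$. The $(1,1)$ entry of $(\Lambda+N)\Sigma=I$ gives $(k+\Lambda_{11})\Sigma_{11}=1+O(\eta w_1)$, so $1/\Sigma_{11}=k+\Lambda_{11}+O(\eta)$. Since $a_1=b^1_1(1+O(w_2))$,

$$1/a_1=k+\Lambda_{11}+\tfrac12+O(\eta+k/j).$$

The first two rows of (2) give

$$kd=X_k-\frac kjU_j+e_1^T\Lambda(m-\mu^0)+O(k/j).$$

Also, $e_1^T\Lambda(m-\mu^0)+\Lambda_{11}d=h+O(\eta)$, because $m+de_1=\mu'+O(\eta)$. Combining these estimates, for some constant $C_1$,

$$\Big|\frac d{a_1}-X_k-h-\frac\Delta2+\frac kjU_j\Big|\le C_1\Big(\eta+\frac kj\Big). \tag{23}$$

*Step 2: two passage times.* Define

$$J_\pm=\Big\lceil\frac{(1\pm\varepsilon)z}{\Delta_*}\Big\rceil,\qquad Y_\pm=\sup_{j\ge J_\pm}\frac{U_j\mp C_1}j,\qquad \lambda_\pm=z'\mp2\varepsilon+\frac{(1\mp\varepsilon)zY_\pm}\Delta,$$

and let $T_\pm=\inf\{k:X_k\ge\lambda_\pm\}$. Almost surely, both suprema are positive and attained, since $U_j/j\to0$ and $\limsup_jU_j=\infty$. The levels $\lambda_\pm$ are $\mathcal G_0$-measurable, independent of $X$, and at least $z'-1$. By (13) and Proposition 5.2,

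$$P_\mu(T_\pm<\infty)\sim\chi(\Delta)\,\mathbb Ee^{-2\Delta\lambda_\pm}\sim\frac{\chi(\Delta)e^{-2\Delta z'}}{\sqrt{2\pi\Delta_*z}}\cdot\frac{e^{\pm4\Delta\varepsilon}\sqrt{1\pm\varepsilon}}{1\mp\varepsilon}. \tag{24}$$

The first factor on the right is the expression in (14), and the second tends to 1 as $\varepsilon\to0$. It remains to compare $K$ with $T_+$ and $T_-$.

*Step 3: upper bound.* Under $P_{\tilde\mu}$, suppose that $A_2$ occurs and that the exceptional event of Proposition 3.3(b) does not. Let $j$ attain $Y_+$, and consider the time at which 2 is measured with $N_2=j$. This time is settled. Because $j\ge J_+$, condition (9) holds for $i=2$, and $d/a_2\ge(1+\varepsilon/2)z$.

If $a_1\ge(1+\varepsilon/2)a_2$, Proposition 3.4(b) gives $d/a_1\ge z-\varepsilon$. Otherwise, $d/a_1\ge z$ directly. In both cases $k\Delta\ge(1-\varepsilon)z$, and (23) gives

$$X_k\ge z'-2\varepsilon+kY_+\ge\lambda_+ .$$

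Thus $T_+\le K$.

We conclude that $A_2\cap\{K<T_+\}$, which belongs to $\mathcal G_K$, has $P_{\tilde\mu}$-probability $O(z^{-2})$. We apply Proposition 5.1 to this event, and to each $A_y$ with $y\ge3$, recalling that $\mu_y<\mu_2$. The result is

$$1-P_\mu(B)\le P_\mu(T_+<\infty)+O(z^{-1}e^{-2\Delta z}).$$

By (24), letting $z\to\infty$ and then $\varepsilon\to0$ proves the upper bound in (14).

*Step 4: lower bound.* Fix $R\ge1+|\tilde\mu|$ and $k_0\ge1$, and let $\mathcal E=\mathcal E(R,k_0,\eta)$. We claim that $K\le T_-$ on $\mathcal E$ for large $z$.

Suppose instead that 1 is measured with $N_1=k=T_-$. Since $z'\le X_k\le k(\Delta+R)$, we have $k\ge\max(\sqrt z,k_0)$, and the time is settled by Proposition 3.3(a). Then $X_k\le k(\Delta+\eta)$, so $k\Delta\ge(1-O(\eta))z$. For $y\ge3$ we have $|b^1_y-b^1_2|=O(\eta/k)$, so (9) holds for $i=1$. Using Proposition 3.4(a), we obtain

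$$(1-\varepsilon/4)z\le d/a_1\le z,\qquad k\Delta\le(1+\varepsilon)z .$$

If $j<J_-$, then (5) gives

$$\nu_2\ge\frac cz\,f\big(-(1-\varepsilon/2)z\big)>\frac Cz\,f\big(-(1-\varepsilon/4)z\big)\ge\nu_1$$

for large $z$. Since also $m_2>m_1$, alternative 1 would not be measured. Hence $j\ge J_-$. But now (23) gives $X_k\le z'+\varepsilon+kY_-<\lambda_-$, contradicting $k=T_-$. This proves the claim.

The event $\{K>T_-\}$ belongs to $\mathcal G_{T_-}$. Changing measure at $T_-$,

$$P_\mu(K>T_-)=\mathbb E_{\tilde\mu}\big[e^{-2\Delta X_{T_-}};\ K>T_-\big]\le e^{-2\Delta z'}\,\mathbb E_{\tilde\mu}\big[e^{-2zY_-};\ \mathcal E^c\big].$$

Let $F$ be the event that a condition defining $\mathcal E$ fails for an alternative other than 2, or fails for alternative 2 at an index at most $J_-$. The probability of $\mathcal E^c\setminus F$ is exponentially small in $z$. The event $F$ is determined by $U_1,\dots,U_{J_-}$ and by rewards independent of $U$. The conditional bound in Proposition 5.2 and the Cauchy–Schwarz inequality therefore give

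$$\limsup_{z\to\infty}\sqrt z\;\mathbb E_{\tilde\mu}\big[e^{-2zY_-};\ \mathcal E^c\big]\le C\,P_{\tilde\mu}(\mathcal E^c)^{1/2},$$

where $C$ does not depend on $R$ or $k_0$. Letting $R,k_0\to\infty$ shows that $P_\mu(K>T_-)=o(z^{-1/2}e^{-2\Delta z})$. Finally,

$$1-P_\mu(B)\ge P_\mu(T_-<\infty)-P_\mu(K>T_-).$$

By (24), letting $z\to\infty$ and then $\varepsilon\to0$ proves the lower bound in (14). □
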